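\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\Fit}{\textsc{Fit}}

\title{Clustering with Margin from a Near-Optimal Number\\ of Same-Cluster Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ashtiani, Kushagra and Ben-David showed that a $k$-clustering of $n$ Euclidean points with margin $\gamma=1+\eps$ around its centers of mass can be recovered exactly, with probability $1-\delta$, from $O(k\log n+k^2\eps^{-4}\log(k/\delta))$ same-cluster queries. Under the same assumption, we give a polynomial-time algorithm whose expected number of queries is
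\[
O\Big(\frac k\eps\Big(k+\log\frac1{\eps\delta}\Big)\Big).
\]
This bound involves neither the number of points nor the dimension, and the clusters may have arbitrary sizes and radii.

We also prove unconditional lower bounds. For $1<\gamma<\sqrt3$ and error probability $1/3$, the query complexity is $\Theta(k^2/\eps)$ whenever $k\ge\log(1/\eps)$. For all smaller $k\geq2$, our algorithm is optimal up to a factor $O(\log\log(1/\eps))$.
\end{abstract}

\section{Introduction}

A data set can have many sensible clusterings, and its geometry alone does not say which one a user wants. In the semi-supervised active clustering (SSAC) framework of Ashtiani, Kushagra and Ben-David \cite{AKB}, the algorithm resolves this ambiguity by showing pairs of points to an expert, who says whether they belong together. The expert's time is the scarce resource, so the basic question is how many such queries are needed.

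The main algorithmic result of \cite{AKB} (Theorems 7 and 8 there) concerns clusterings with $\gamma$-margin. Each cluster lies in a ball around its center of mass, and enlarging that ball by the factor $\gamma=1+\eps$ captures no other point. The result states that
\begin{equation}\label{eq:old}
O\Big(k\log n+k^2\,\frac{\log k+\log(1/\delta)}{\eps^4}\Big)
\end{equation}
queries suffice for exact recovery. The algorithm estimates a center by a sample mean and finds the boundary of the cluster by binary search. A tighter use of the concentration inequality lowers the exponent $4$ to $2$. That is the limit of the method, since a sample mean needs about $\eps^{-2}$ points to locate a center within $\eps$ times the radius.

We show that the right exponent is $1$, and that both the term $k\log n$ and the factor $\log k$ can be removed.

\subsection{Contributions}

Our main result (Theorem~\ref{thm:main}) is an algorithm that recovers the clustering with probability $1-\delta$ from an expected $O\big(\frac k\eps(k+\log\frac1{\eps\delta})\big)$ queries. Its expected running time is $O\big(\frac{kn}\eps\log\frac n{\eps\delta}\big)$. For fixed $\gamma$ and $\delta$, this reduces the number of queries from $O(k^2\log k+k\log n)$ to $O(k^2)$ and keeps the $O(kn\log n)$ running time of \cite{AKB}.

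We complement it with two lower bounds, which hold for randomized algorithms of unlimited running time. The first is $\Omega(k^2/\eps)$, for every $\gamma\in(1,\sqrt3)$ (Theorem~\ref{thm:lb1}). The second is $\Omega\big(\frac k\eps\cdot\frac{\log(1/\eps)}{\log\log(1/\eps)}\big)$, for small $\eps$ (Theorem~\ref{thm:lb2}). So the logarithmic term in our upper bound cannot be dropped. In this range of $\gamma$ and for error $1/3$, the only remaining gap is a factor $\log\log(1/\eps)$, and it arises only when $k<\log(1/\eps)$.

\subsection{Related Work}

The closest work is \cite{AKB}, from which we take the model and the idea of a binary search around an approximate center. Later work on exact recovery has mostly changed the assumptions. Kim and Ghosh \cite{KG} allow the oracle to abstain, and Sanyal and Das \cite{SD} study stable instances. Bressan, Cesa-Bianchi, Lattanzi and Paudice treat ellipsoidal clusters \cite{B20} and more general margins \cite{B21}. Their algorithms cover many more clusterings than ours, but their query bounds for Euclidean data grow with $\log n$ and exponentially with the dimension (or the rank of the clusters). Ailon, Bhattacharya, Jaiswal and Kumar \cite{ABJK} use a number of queries independent of $n$ to approximate the $k$-means cost, which does not identify the clustering. We know of no earlier bound for exact recovery, valid for all $\gamma>1$, that is independent of $n$ and of the dimension.

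Our algorithm combines two classical tools. One is learning by projection onto violated constraints \cite{MS}, with a perceptron-style mistake bound \cite{Nov}. The other is the difference, or control variate, estimator of survey sampling \cite{CSW}. Making the variance of an estimator shrink with the current error is also the principle behind variance-reduced gradient methods \cite{JZ}.

Theorem~\ref{thm:lb1} is a geometric version of the known $\Omega(nk)$ bound for learning an unstructured partition (see \cite{MSa}). Theorem~\ref{thm:lb2} uses Erd\H{o}s's argument for finding boxes in dense sets \cite{Erd}. Alon \cite{Alon} used a density theorem in a similar spirit to rule out small $\eps$-nets.

\section{Problem Formulation}

\subsection{Center-based clusterings with margin}

Let $\X$ be a set of $n$ points in $\mathbb R^d$. As in \cite{AKB}, several points may share a location. The target clustering is a partition of $\X$ into $k\ge2$ nonempty clusters $C_1,\dots,C_k$, with sizes $n_a$ and centers of mass $\mu_a$. It is \emph{center-based} if every point is closer to its own center than to any other center.

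\begin{definition}[$\gamma$-margin \cite{AKB}]
The clustering has $\gamma$-margin if $\gamma\|x-\mu_a\|<\|y-\mu_a\|$ for all $a$, all $x\in C_a$ and all $y\in\X\setminus C_a$.
\end{definition}

Our algorithm needs only the margin. Our lower bounds use clusterings that are also center-based. A margin implies every smaller margin, so we put $\eps=\min\{\gamma-1,1\}$ and assume from now on that $\gamma=1+\eps\in(1,2]$. Define $R_a=\gamma^{-1}\min_{y\notin C_a}\|y-\mu_a\|$. Then $R_a>0$ and
\begin{equation}\label{eq:R}
\|x-\mu_a\|\le R_a\quad(x\in C_a),\qquad \|y-\mu_a\|\ge\gamma R_a\quad(y\notin C_a).
\end{equation}

\subsection{The algorithmic setup}

The algorithm receives $\X$, $k$, $\gamma$ and $\delta\in(0,1)$. A \emph{same-cluster query} reveals whether two given points lie in the same cluster. We store one representative of every cluster met so far. Membership in such a cluster then costs one query. Identifying the cluster of a point, possibly a new cluster, costs at most $k$ queries.

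As in \cite{AKB}, running times count a vector operation as one step. We also charge one step for a rounded logarithm and for a table access with an integer key.

\begin{definition}[Query complexity]
Consider the randomized algorithms that recover every center-based $k$-clustering with $\gamma$-margin with probability at least $2/3$, for all $n$ and $d$. We let $Q(k,\gamma)$ be the infimum, over these algorithms, of the worst-case expected number of queries.
\end{definition}

\section{An SSAC Algorithm with Few Queries}

The algorithm rests on a feedback loop between centers and labels. Suppose that a center is known up to $D$ times the radius of its cluster. An online learner started at this estimate makes only $O(D^2/\eps^2)$ mistakes about membership in the cluster. We compute a new estimate from the \emph{predicted} labels of all points, and correct it by checking about $\lambda$ random predictions. Only mistakes contribute to the variance, each about $\lambda^{-2}$. The new squared error is therefore $O(D^2/(\eps\lambda)^2)$, and $\lambda=O(1/\eps)$ is enough to contract the error.

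Confirming a correct prediction takes one query. A mistake takes about $k$ queries, but the number of mistakes decays geometrically. To handle clusters of different sizes, we work in levels indexed by a size scale $M$, which is halved each time. A cluster is first predicted when its estimated size reaches $M$, and it is removed once its estimated size is far above $M$.

\subsection{Learning one cluster from counterexamples}

Let $S$ be a union of clusters, and let $C\subseteq S$ be a cluster with a known representative. Write $\mu$ and $R$ for its parameters in \eqref{eq:R}. A \emph{learner} for $C$ maintains a center $c$ and a hypothesis $H\subseteq S$. The \emph{shell} of $x$ is $\sh(x)=\lceil\log_{1+\eps/2}\|x-c\|\rceil$, with $\sh(c)=-\infty$. Thus
\begin{equation}\label{eq:shell}
\sh(y)\le\sh(x)\quad\Longrightarrow\quad\|y-c\|\le(1+\eps/2)\|x-c\|.
\end{equation}
Put $K=\lceil27k/\eps^2\rceil$. The learner has two operations.

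\paragraph{$\Fit(c)$.}
Take the $K$ outermost shells that contain points of $S$, or all of them if there are fewer. Choose one point of $S$ in each, and call these points $p_1,\dots,p_\ell$ from the outside in. An index $j\in\{0,\dots,\ell\}$ is a \emph{cut} if
\[
(j=0\text{ or }p_j\notin C)\quad\text{and}\quad(j=\ell\text{ or }p_{j+1}\in C).
\]
If a hypothesis for $C$ was computed earlier, let $H'$ be the latest one, and first test whether $j=|\{i:p_i\notin H'\}|$ is a cut. If it is not, or if there is no $H'$, find a cut by binary search. The search keeps a non-member at its left end and a member at its right end, starting from sentinels $0$ and $\ell+1$, so it needs no monotonicity. Set
\[
H=\{x\in S:\sh(x)\le\sh(p_{j+1})\}\ \text{ if }j<\ell,\qquad H=\emptyset\ \text{ if }j=\ell.
\]
This takes at most $F=2+\lceil\log_2(K+1)\rceil$ queries. It takes $O(n)$ time if we use linear-time selection in place of sorting.

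\paragraph{Update with a counterexample $v\in H\triangle C$.}
If $v\in H\setminus C$, then $j<\ell$, and we put $(x,y)=(p_{j+1},v)$. If $v\in C\setminus H$, then $j\ge1$, and we put $(x,y)=(v,p_j)$. In both cases $x\in C$ and $y\notin C$. Replace $c$ by its Euclidean projection onto
\[
A(x,y)=\{c':\gamma\|x-c'\|\le\|y-c'\|\},
\]
and call $\Fit(c)$. The set $A(x,y)$ is the closed ball with center $(\gamma^2x-y)/(\gamma^2-1)$ and radius $\gamma\|x-y\|/(\gamma^2-1)$. It contains $\mu$ by the margin property.

\medskip
The first lemma is the reason that $\log n$ disappears. It uses the margins of the clusters \emph{other} than $C$.

\begin{lemma}\label{lem:shells}
If $\|c-\mu\|\le R/2$, then fewer than $K$ shells contain a point of $S$ at distance at least $R/2$ from $c$.
\end{lemma}

\begin{proof}
For such points in $C$, the distances to $c$ lie in $[R/2,3R/2]$. Now let $C_b\ne C$, let $y,y'\in C_b$, and fix $z\in C$. We have $\|y-c\|\ge R/2$ and $\|z-c\|\le3R/2\le3\|y-c\|$. By \eqref{eq:R} for $C_b$,
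\[
\eps R_b\le\|z-y\|\le4\|y-c\|,\qquad\text{so}\qquad
\|y'-c\|\le\|y-c\|+2R_b\le(1+8/\eps)\|y-c\|.
\]
Within each cluster, the relevant distances thus differ by a factor of at most $1+8/\eps$. They occupy at most
$2+\ln(1+8/\eps)/\ln(1+\eps/2)\le2+(8/\eps)/(\eps/3)\le26/\eps^2$
shells. Summing over the clusters proves the lemma.
\end{proof}

\begin{lemma}\label{lem:learner}
Start a learner by calling $\Fit(c_0)$, and let $D=\|c_0-\mu\|/R$. The following hold for every sequence of counterexamples.
\begin{enumerate}
\item[(i)] Every point of every hypothesis is within $(\frac32+\frac52D)R$ of $\mu$.
\item[(ii)] If $D\le1/2$, there are at most $324D^2/\eps^2$ updates.
\item[(iii)] If $D<\eps/18$, then $\Fit(c_0)$ returns $C$. If also $H'=C$, it makes at most two queries.
\end{enumerate}
\end{lemma}

\begin{proof}
An update projects $c$ onto a convex set containing $\mu$. Hence the new center $c^+$ satisfies
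\begin{equation}\label{eq:proj}
\|c^+-\mu\|^2\le\|c-\mu\|^2-\|c^+-c\|^2.
\end{equation}
In particular, $\|c-\mu\|\le DR$ at all times. For $v\in H$, \eqref{eq:shell} gives $\|v-c\|\le\frac32\|p_{j+1}-c\|\le\frac32(1+D)R$. This proves (i).

For (ii), we first check that $\sh(y)\le\sh(x)$ in every update. This follows from the definition of $H$ if $v\in H\setminus C$, and also if $v\in C\setminus H$ and $j<\ell$. If $j=\ell$, then $p_\ell\notin C$, so all of $p_1,\dots,p_\ell$ are at distance at least $R/2$ from $c$. Lemma~\ref{lem:shells} gives $\ell<K$. Hence every occupied shell was listed, and $\sh(p_\ell)\le\sh(v)$.

The function $\Phi(c')=\gamma\|x-c'\|-\|y-c'\|$ is $3$-Lipschitz, and $\Phi(c^+)\le0$. By \eqref{eq:shell} and $\|y-c\|\ge R/2$,
\[
\Phi(c)\ge\Big(\frac{1+\eps}{1+\eps/2}-1\Big)\|y-c\|\ge\frac{\eps R}6.
\]
So $\|c^+-c\|\ge\eps R/18$, and (ii) follows from \eqref{eq:proj}.

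If $D<\eps/18$, then by (ii) no counterexample exists, whichever cut was found. So $H=C$, and the only cut is $|\{i:p_i\notin C\}|$. When $H'=C$, this is the first index tested.
\end{proof}

\subsection{Recovering all clusters}

Set
\[
\lambda=\lceil480/\eps\rceil,\qquad \Lambda=\frac{20}\eps\sqrt{k/\delta},\qquad T=\lceil\log_2(2\Lambda n)\rceil,\qquad M_t=n2^{-t}.
\]
For each cluster $a$, Algorithm~1 keeps an estimate $(m_a,s_a)$ of $(n_a,\sum_{x\in C_a}x)$. All estimates start at $(0,0)$. An estimate can change only after a representative of its cluster has been found. The symbol $\bot$ stands for ``no prediction'', and changes to a pair with index $\bot$ are ignored.

\begin{framed}
\noindent\textbf{Algorithm 1.} Let $S=\X$. For each level $t=0,\dots,T$, put $M=M_t$ and do the following.

\medskip\noindent\textbf{Phase 1 (removal).} For each remaining cluster $a$ with $m_a\ge\Lambda M$, output the set returned by $\Fit(s_a/m_a)$ as cluster $a$, and delete this set from $S$. Cluster $a$ no longer remains. Stop if $S$ is empty.

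\medskip\noindent\textbf{Phase 2 (starting learners).} For each remaining $a$ with $m_a\ge M$, start a learner at $s_a/m_a$. Denote its current hypothesis by $H_a$. It is \emph{live} until the level ends or it has been updated $\lambda$ times. Set $(m'_a,s'_a)=(0,0)$ for all remaining $a$.

\medskip\noindent\textbf{Phase 3 (estimation).} Make $\lambda$ passes over $S$. On each visit to a point $x$:
\begin{enumerate}
\item If some live learner has $x\in H_a$, let $g$ be the first such $a$ and put $w=m_g$. Otherwise put $g=\bot$ and $w=M$.
\item Add $(1,x)/\lambda$ to $(m'_g,s'_g)$.
\item With probability $p=\min\{1,1/w\}$, \emph{check} $x$. If $g\ne\bot$, the check asks whether $x\in C_g$. It is a \emph{miss} if the answer is no, or if $g=\bot$.
\item On a miss, identify the cluster $b$ of $x$. Add $(1,x)/(\lambda p)$ to $(m'_b,s'_b)$ and subtract it from $(m'_g,s'_g)$. If $g\ne\bot$, update learner $g$ with $x$. If $g=\bot$ and $b$ has a live learner, update learner $b$ with $x$.
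\end{enumerate}
After the last pass, replace each remaining $(m_a,s_a)$ by $(m'_a,s'_a)$.
\end{framed}

The run aborts if a miss identifies a cluster that was already removed, or if $S$ is nonempty after level $T$.

We measure the error of an estimate by
\[
V_a=(m_a-n_a)^2+\|s_a-m_a\mu_a\|^2/R_a^2.
\]
When $m_a>0$, a learner started at $s_a/m_a$ has
\begin{equation}\label{eq:D}
D^2\le V_a/m_a^2.
\end{equation}
For the analysis, each miss has a \emph{price} and is charged to one cluster:
\begin{itemize}
\item a miss with $g=\bot$ has price $2M^2$ and is charged to the true cluster $b$;
\item a miss with $g\ne\bot$ has price $m_g^2\big(3+\|x-\mu_g\|^2/R_g^2\big)$ and is charged to $g$.
\end{itemize}
Every price is at least $2M^2$.

The next two lemmas concern a single level. We condition on the history up to the end of its Phase~1, and assume that all removals so far were correct. Sums over $a$ range over the remaining clusters. Let $W$ be the total price of the misses in the level, and let $V'_a$ be the error of the new estimate for $a$.

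\begin{lemma}\label{lem:variance}
$\E\sum_aV'_a\le\lambda^{-2}\,\E W$.
\end{lemma}

\begin{proof}
Put $\psi_a(x)=(1,(x-\mu_a)/R_a)$ and $\psi_\bot=0$. Since $\mu_a$ is the center of mass, $\sum_{x\in C_a}\psi_a(x)=(n_a,0)$. For a visit to $x$, let $b$ be the true cluster of $x$, and let $\xi\in\{0,1\}$ indicate whether $x$ is checked. The visit adds
$\lambda^{-1}\big(\one[g=a]+\frac\xi p(\one[b=a]-\one[g=a])\big)(1,x)$
to $(m'_a,s'_a)$. Each point is visited $\lambda$ times, so
\[
\Big(m'_a-n_a,\ \frac{s'_a-m'_a\mu_a}{R_a}\Big)
=\frac1\lambda\sum_{\text{visits}}\Big(\frac\xi p-1\Big)\big(\one[b=a]-\one[g=a]\big)\psi_a(x).
\]
The squared norm of the left side is $V'_a$. The values $x,g,p$ are determined before $\xi$ is drawn. So the summands are martingale differences, and their second moments add.

A visit with $g=b$ contributes nothing. For any other visit, the conditional second moment of $\xi/p-1$ is $(1-p)/p\le pw^2$. Summed over $a$, its contribution is therefore at most
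\[
\lambda^{-2}\,p\,w^2\big(\|\psi_b(x)\|^2+\|\psi_g(x)\|^2\big).
\]
This visit is a miss with probability $p$, and $\|\psi_b(x)\|^2\le2$. So the contribution is at most $\lambda^{-2}$ times the conditional expected price of the visit.
\end{proof}

\begin{lemma}\label{lem:price}
$\displaystyle \E W\le\frac{\lambda^2}8\sum_aV_a+2\lambda M\sum_{a:\,n_a\le2M}n_a$.
\end{lemma}

\begin{proof}
Fix $a$, and let $W_a$ be the total price charged to it. By Lemma~\ref{lem:learner}(i) and \eqref{eq:D}, a miss with $g=a$ has price at most
\begin{equation}\label{eq:price}
m_a^2\big(3+(\tfrac32+\tfrac52D)^2\big)\le7.5\,m_a^2+12.5\,V_a.
\end{equation}
Call $a$ \emph{accurate} if $m_a\ge M$ and $V_a\le\eps m_a^2/4$.

Suppose that $a$ is accurate. Then $D\le1/2$. By Lemma~\ref{lem:learner}(ii), its learner is updated at most $324V_a/(\eps m_a)^2\le81/\eps<\lambda$ times, so it stays live. Hence every miss charged to $a$ updates this learner. Each such miss has price at most $11m_a^2$, by \eqref{eq:price} and $M\le m_a$. Thus $W_a\le3564V_a/\eps^2\le60\lambda V_a/\eps$.

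Suppose that $a$ is not accurate. Misses with $g=a$ occur only if $m_a\ge M$, in which case $m_a^2<4V_a/\eps$. There are at most $\lambda$ of them, and by \eqref{eq:price} their total price is at most $43\lambda V_a/\eps$. Each of the $\lambda n_a$ visits to $C_a$ is a miss with $g=\bot$ with probability at most $1/M$. These misses have expected total price at most $2\lambda Mn_a$.

If $n_a>2M$, we claim that $Mn_a\le8V_a/\eps$. When $m_a\le n_a/2$, we have $V_a\ge n_a^2/4\ge Mn_a/2$. Otherwise $m_a>n_a/2>M$, and since $a$ is not accurate, $V_a>\eps m_a^2/4\ge\eps Mn_a/8$. This proves the claim.

In every case, then, $\E W_a\le60\lambda V_a/\eps+2\lambda Mn_a\one[n_a\le2M]$. Finally, $60/\eps\le\lambda/8$.
\end{proof}

We now combine the levels. Let $v_{a,t}$ be the value of $V_a/M_t^2$ at the start of level $t$. Let $v_t=\sum_av_{a,t}$, where the sum is over the clusters remaining at that time. Let $W^{(t)}$ be the total price in level $t$. These quantities are zero once the run has stopped. Call level $t$ \emph{safe} if it is reached and $v_0,\dots,v_t\le k/\delta$, and let $\chi_t$ be the indicator of this event. Level $0$ is safe, because $v_0=\sum_an_a^2/n^2\le1$.

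\begin{lemma}\label{lem:safe}
At a safe level $t$, every set that is output is the corresponding target cluster. Every cluster that remains after Phase~1 has $n_a<2\Lambda M_t$.
\end{lemma}

\begin{proof}
By induction on the removals, $S$ is the union of the remaining clusters. Safety gives $\sqrt{V_a}\le M_t\sqrt{k/\delta}=\eps\Lambda M_t/20$. If $m_a\ge\Lambda M_t$, then $D\le\eps/20$ by \eqref{eq:D}, and Lemma~\ref{lem:learner}(iii) applies. Otherwise $n_a\le m_a+\sqrt{V_a}<2\Lambda M_t$.
\end{proof}

\begin{lemma}\label{lem:sums}
Let $u_t=\E[\chi_tW^{(t)}]/M_t^2$ and $e_{t+1}=\E[\chi_tv_{t+1}]$. Then $\sum_{t\ge0}u_t\le16\lambda k$ and $\sum_{t\ge1}e_t\le k/7$.
\end{lemma}

\begin{proof}
Put $\sigma_t=\sum_{a\in[k]:\,n_a\le2M_t}n_a/M_t$. Each cluster contributes to $\sum_t\sigma_t$ a geometric series with largest term at most $2$, so $\sum_t\sigma_t\le4k$.

The indicator $\chi_t$ is determined at the start of level $t$, and $\chi_t\le\chi_{t-1}$. By Lemma~\ref{lem:safe}, we may apply Lemmas~\ref{lem:variance} and~\ref{lem:price} at every safe level. They give
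\[
e_{t+1}\le\frac{4u_t}{\lambda^2}\quad(t\ge0),\qquad
u_t\le\frac{\lambda^2}8e_t+2\lambda\sigma_t\le\frac{u_{t-1}}2+2\lambda\sigma_t\quad(t\ge1).
\]
Level $0$ has no learner, so $u_0=2\lambda=2\lambda\sigma_0$. Summing over the finitely many levels gives $\sum_tu_t\le4\lambda\sum_t\sigma_t\le16\lambda k$. Hence $\sum_te_t\le64k/\lambda\le k/7$.
\end{proof}

\begin{theorem}\label{thm:correct}
With probability at least $1-\delta/7$, every level reached by Algorithm~1 is safe. In that event the algorithm outputs the target clustering.
\end{theorem}

\begin{proof}
If $t$ is the first level that is reached and is not safe, then $\chi_{t-1}v_t>k/\delta$. By Markov's inequality, such a level exists with probability at most $(\delta/k)\sum_te_t\le\delta/7$. Otherwise all outputs are correct by Lemma~\ref{lem:safe}. Since $2\Lambda M_T\le1$, the same lemma shows that no cluster survives Phase~1 of level $T$.
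\end{proof}

\begin{theorem}\label{thm:cost}
In expectation, the safe levels of Algorithm~1 together use $O\big(\frac k\eps(k+\log\frac1{\eps\delta})\big)$ queries and $O\big(\frac{kn}\eps\log\frac n{\eps\delta}\big)$ time.
\end{theorem}

\begin{proof}
Let $Y=\sum_t\chi_tv_t$. By Lemma~\ref{lem:sums}, $\E Y\le1+k/7$. We count four kinds of queries.

\emph{Removals.} These use at most $kF$ queries.

\emph{Misses.} Every price at level $t$ is at least $2M_t^2$, so the expected number of misses is at most $\frac12\sum_tu_t\le8\lambda k$. Each uses at most $1+k+F$ queries, including the update.

\emph{Checks that are not misses.} Call $(a,t)$ a \emph{start} if level $t$ is safe and its Phase~2 starts a learner for $a$. Then $t\ge1$, $m_a\ge M_t$ and $n_a<2\Lambda M_t$. Given the history, the expected number of checks in this level that confirm the prediction $a$ is at most $\lambda n_a/m_a$. Moreover,
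\[
1+n_a/m_a\le2+\sqrt{v_{a,t}}\le3+v_{a,t}.
\]
A start with $n_a<M_t/2$ has $v_{a,t}>1/4$, and so $3+v_{a,t}\le13v_{a,t}$. For each $a$, only $O(\log\Lambda)$ levels satisfy $M_t/2\le n_a<2\Lambda M_t$. Therefore
\begin{equation}\label{eq:starts}
\E\sum_{\text{starts}}(1+n_a/m_a)\le O(k\log\Lambda)+13\,\E Y=O(k\log\Lambda).
\end{equation}
So these checks use $O(\lambda k\log\Lambda)$ queries in expectation.

\emph{Calls to \Fit{} in Phase~2.} Call a start $(a,t)$ \emph{cheap} if $n_a\ge40M_t/\eps$ and both $v_{a,t-1}$ and $v_{a,t}$ are at most $1/4$. In that case, at both levels $\tau\in\{t-1,t\}$ we have $m_a\ge19M_\tau/\eps$, and $D<\eps/18$ by \eqref{eq:D}. By Lemma~\ref{lem:learner}(iii), the hypothesis was $C_a$ throughout level $t-1$, and the start at level $t$ uses at most two queries. By \eqref{eq:starts}, cheap starts use $O(k\log\Lambda)$ queries in expectation.

Any other start has $v_{a,t-1}>1/4$, or $v_{a,t}>1/4$, or $M_t/2\le n_a<40M_t/\eps$. There are at most $8Y+O(k\log(2/\eps))$ such starts. They use $O(\lambda kF)$ queries in expectation.

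The total is $O(\lambda k(k+F+\log\Lambda))$. This is the stated bound, because $F+\log\Lambda=O(\log k+\log\frac1{\eps\delta})$.

For the running time, there are at most $\lambda n(T+1)$ visits, and each takes $O(k)$ time apart from calls to \Fit. The expected number of such calls is $O(\lambda k+k\log\Lambda)$, and each takes $O(n)$ time. Since $k\le n$, both $T$ and $\log\Lambda$ are $O(\log\frac n{\eps\delta})$.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\gamma>1$, $\eps=\min\{\gamma-1,1\}$ and $\delta\in(0,1)$. There is an algorithm that recovers every Euclidean $k$-clustering with $\gamma$-margin with probability at least $1-\delta$. In expectation, it
\begin{itemize}
\item makes $O\big(\frac k\eps\big(k+\log\frac1{\eps\delta}\big)\big)$ same-cluster queries, and
\item runs in $O\big(\frac{kn}\eps\log\frac n{\eps\delta}\big)$ time.
\end{itemize}
\end{theorem}

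\begin{proof}
Run Algorithm~1, and abort it if its queries or its time exceed eight times the corresponding bound of Theorem~\ref{thm:cost}. After any abort, start again from scratch. By Theorem~\ref{thm:correct} and Markov's inequality, a run finishes correctly with probability at least $1-\delta/7-1/4\ge1/2$. It finishes incorrectly with probability at most $\delta/7$. So the expected number of runs is at most $2$, and the error probability is at most $2\delta/7$.
\end{proof}

A bound that holds on every execution also follows. Run the algorithm with error $1/10$, stop it at ten times its bound on the expected number of queries, and take the majority of $O(\log(2/\delta))$ independent repetitions. This never uses more than $O\big(\frac k\eps(k+\log\frac1\eps)\log\frac2\delta\big)$ queries, which still improves on \eqref{eq:old}.

\section{Lower Bounds on the Number of Queries}

The $\Omega(\log k+\log n)$ lower bound of \cite{AKB} is computational, and it is proved on instances with $k=n^{\Theta(1)}$. It is therefore consistent with Theorem~\ref{thm:main}. The bounds in this section are information-theoretic.

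Both proofs begin with a standard reduction. Fix a point set and a distribution on admissible clusterings of it. Suppose that an algorithm has error at most $1/3$ and makes at most $Q$ queries in expectation. Truncate it at $q=\lfloor3Q\rfloor$ queries and fix its random bits optimally. The result is a decision tree of depth at most $q$ that is correct with probability at least $1/3$ under the distribution.

\subsection{The quadratic term}

\begin{theorem}\label{thm:lb1}
For all $k\ge2$ and $1<\gamma<\sqrt3$, we have $Q(k,\gamma)=\Omega(k^2/\eps)$.
\end{theorem}

\begin{proof}
Let $s$ be the largest integer smaller than $(\gamma^2+1)/(\gamma^2-1)$. Then $s\ge2$ and $s\ge2/(\gamma^2-1)\ge2/(3\eps)$. Let $\X$ be the standard basis of $\mathbb R^{ks}$. In any partition into clusters of size $s$, a point has squared distance $1-1/s$ from its own center and $1+1/s$ from every other center. So the partition is center-based and has $\gamma$-margin.

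Arrange the points in $s$ rows of length $k$. Choose uniformly among the $(k!)^{s-1}$ partitions in which each cluster has one point in each row. We may assume that the tree never asks a query whose positive answer follows from earlier positive answers. Then it receives at most $m=k(s-1)$ positive answers. For any $z\in(0,1]$, the number of reachable leaves is thus at most $\sum_{i\le m}\binom qi\le z^{-m}(1+z)^q$.

If $k\ge12$, take $z=12/k$. Since $(k!)^{s-1}\ge(k/e)^m$, we get
\[
1/3\le e^{12q/k}(e/12)^m\le e^{12q/k-m}.
\]
Hence $q=\Omega(km)=\Omega(k^2s)$.

If $k<12$, it suffices to show that $Q=\Omega(s)$. From $2^q\ge2^{s-1}/3$ we get $q\ge s-3$, which settles $s\ge4$. For $s\le3$, there are at least two possible targets. So the algorithm must make a query with probability at least $1/3$.
\end{proof}

\subsection{The logarithmic term}

\begin{theorem}\label{thm:lb2}
For all $k\ge2$ and $0<\eps\le2^{-28}$,
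\[
Q(k,1+\eps)=\Omega\Big(\frac k\eps\cdot\frac{\log(1/\eps)}{\log\log(1/\eps)}\Big).
\]
\end{theorem}

\subsubsection{Overview of the proof}

We build a two-cluster instance from many copies of an $r$-dimensional grid. Half of the copies hide a box of $2^r$ points, and these boxes belong to the first cluster. The points of a box reinforce one another's pull on the center. As a result, the margin is about $2^r/r$ times larger than for a simplex with the same number of points. On the other hand, every set containing half of a grid contains a box. So an algorithm cannot rule out a box in a copy without querying half of that copy. We can take $2^r$ of order $\log(1/\eps)$.

\subsubsection{Construction}

Let $L=2^r$ be the largest power of two with $4^{7L}\le1/\eps$. Then $r\ge1$ and $L=\Theta(\log(1/\eps))$. Put $N_i=2^{2^i}$ and $G=[N_1]\times\dots\times[N_r]$, so that $N=|G|=4^{L-1}$. A \emph{box} is a set $A_1\times\dots\times A_r\subseteq G$ with all $|A_i|=2$. Let $B\le N^2$ be the number of boxes, and put
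\[
h=\Big\lfloor\frac L{24rN\eps}\Big\rfloor.
\]
Since $1/\eps\ge(4N)^7$, we have $h\ge N^6\ge\max\{B^3,4096\}$.

A \emph{gadget} has $2h$ copies of $G$, called \emph{blocks}. Using orthonormal vectors $\mathbf e_0$ and $\mathbf e_{j,i,a}$, place the element $(x_1,\dots,x_r)$ of block $j$ at
\[
r^{-1/2}\sum_{i=1}^r\mathbf e_{j,i,x_i}.
\]
We call these the \emph{grid points}. Add $n_+=hL$ \emph{positive anchors} at $\theta\mathbf e_0$ and $n_-=2hN-hL$ \emph{negative anchors} at $-\mathbf e_0$. The number $\theta$ is supplied by Lemma~\ref{lem:geometry}.

A \emph{pattern} chooses, in each block, either the empty set or a box. It is \emph{balanced} if exactly $h$ blocks receive a box. A pattern defines two clusters. The cluster $C_+$ consists of the chosen boxes and the positive anchors, and $C_-$ consists of all other points.

\begin{lemma}\label{lem:box}
Every subset of $G$ with at least $N/2$ elements contains a box.
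\end{lemma}

\begin{lemma}\label{lem:geometry}
There is $\theta\in[0.99,1.01]$, depending only on $r$ and $h$, such that the clustering of every balanced pattern is center-based and has $(1+\eps)$-margin.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lb}.

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
Take $\kappa=\lfloor k/2\rfloor$ translates of the gadget, far apart from each other. If $k$ is odd, add one distant point as a singleton cluster. A pattern now refers to all $2h\kappa$ blocks, and it is balanced if it is balanced in each gadget. By Lemma~\ref{lem:geometry}, balanced patterns give admissible $k$-clusterings. Distinct patterns give distinct clusterings. Choose a balanced pattern uniformly at random.

Consider a decision tree of depth $q\le\kappa hN/8$. Strengthen each query so that it reveals, for both of its points, whether the point lies in a chosen box. This determines the original answer. On any path, at most $\kappa hN/4$ points are inspected.

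Give each pattern, balanced or not, the weight $B^{-b}$, where $b$ is its number of boxes. The total weight of all patterns is $(1+B\cdot B^{-1})^{2h\kappa}=4^{h\kappa}$.

Fix a balanced pattern on which the tree is correct. On its path, at most $\kappa h/2$ blocks have more than $N/2$ inspected points. By Lemma~\ref{lem:box}, at least $\kappa h/2$ of its $\kappa h$ empty blocks contain a box with no inspected point. Fix one such box in each of these blocks. Adding any subset of these boxes to the pattern changes no answer on the path. So the patterns that reach this leaf have total weight at least $B^{-h\kappa}(1+1/B)^{h\kappa/2}$.

Different correctly recovered patterns reach different leaves. Their number is therefore at most $(4B)^{h\kappa}(1+1/B)^{-h\kappa/2}$. The number of balanced patterns is $\big(\binom{2h}hB^h\big)^\kappa\ge(4B)^{h\kappa}(2h+1)^{-\kappa}$. Hence the success probability is at most
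\[
\Big((2h+1)(1+1/B)^{-h/2}\Big)^\kappa\le\Big((2h+1)\,2^{-h^{2/3}/2}\Big)^\kappa<\frac13.
\]
Here we used $(1+1/B)^B\ge2$, $B\le h^{1/3}$ and $h\ge4096$. It follows that $3Q>\kappa hN/8\ge\kappa L/(384r\eps)$. Since $r=\log_2L$, this proves the theorem.
\end{proof}

Together with Theorem~\ref{thm:main}, the two lower bounds give the following.

\begin{corollary}
Let $\gamma=1+\eps\in(1,\sqrt3)$. If $k\ge\log(1/\eps)$, then $Q(k,\gamma)=\Theta(k^2/\eps)$. For every $k\ge2$, the query bound of Theorem~\ref{thm:main} with $\delta=1/3$ is within a factor $O(\log\log(16/\eps))$ of $Q(k,\gamma)$.
\end{corollary}

\section{Conclusions and Future Directions}

Under the $\gamma$-margin property, the supervision needed for exact recovery does not grow with the data set. It is at most quadratic in the number of clusters and nearly linear in $1/(\gamma-1)$, and a polynomial-time algorithm achieves this. The gain comes from using the center of mass in both directions: a good center predicts labels, and good predictions yield a better center.

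Three questions remain open. The first is the $\log\log(1/\eps)$ gap for small $k$. The second is the right dependence on $k$ when $\gamma\ge\sqrt3$, where our $O(k^2)$ upper bound holds but our lower bounds do not. The third is the query complexity in a fixed dimension, since our hard instances have dimension growing with $k$ or $1/\eps$.

\begin{thebibliography}{BCLP21}

\bibitem[ABJK18]{ABJK} N. Ailon, A. Bhattacharya, R. Jaiswal and A. Kumar. Approximate clustering with same-cluster queries. \emph{ITCS}, 2018. arXiv:1704.01862.

\bibitem[AKB16]{AKB} H. Ashtiani, S. Kushagra and S. Ben-David. Clustering with same-cluster queries. \emph{NIPS}, 2016. arXiv:1606.02404.

\bibitem[Alo12]{Alon} N. Alon. A non-linear lower bound for planar epsilon-nets. \emph{Discrete \& Computational Geometry}, 47, 2012.

\bibitem[BCLP20]{B20} M. Bressan, N. Cesa-Bianchi, S. Lattanzi and A. Paudice. Exact recovery of mangled clusters with same-cluster queries. \emph{NeurIPS}, 2020. arXiv:2006.04675.

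\bibitem[BCLP21]{B21} M. Bressan, N. Cesa-Bianchi, S. Lattanzi and A. Paudice. On margin-based cluster recovery with oracle queries. \emph{NeurIPS}, 2021. arXiv:2106.04913.

\bibitem[CSW76]{CSW} C. M. Cassel, C. E. S\"arndal and J. H. Wretman. Some results on generalized difference estimation and generalized regression estimation for finite populations. \emph{Biometrika}, 63, 1976.

\bibitem[Erd64]{Erd} P. Erd\H{o}s. On extremal problems of graphs and generalized graphs. \emph{Israel Journal of Mathematics}, 2, 1964.

\bibitem[JZ13]{JZ} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.

\bibitem[KG17]{KG} T. Kim and J. Ghosh. Semi-supervised active clustering with weak oracles. arXiv:1709.03202, 2017.

\bibitem[MS54]{MS} T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. \emph{Canadian Journal of Mathematics}, 6, 1954.

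\bibitem[MS17]{MSa} A. Mazumdar and B. Saha. Query complexity of clustering with side information. \emph{NIPS}, 2017.

\bibitem[Nov62]{Nov} A. B. J. Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem[SD19]{SD} D. Sanyal and S. Das. On semi-supervised active clustering of stable instances with oracles. \emph{Information Processing Letters}, 2019. doi:10.1016/j.ipl.2019.105833.

\end{thebibliography}

\appendix
\section{Proofs of Lemmas \ref{lem:box} and \ref{lem:geometry}}\label{app:lb}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
This is Erd\H{o}s's argument \cite{Erd}, with side lengths chosen to keep $N$ small. Suppose that $E_i\subseteq[N_i]\times Z$ has density at least $2/N_i$, where $Z=[N_{i+1}]\times\dots\times[N_r]$. The given set satisfies this for $i=1$, because $N_1=4$.

For $z\in Z$, let $d_z=|\{a:(a,z)\in E_i\}|$. The average of $d_z$ is at least $2$. By convexity, so is the average of $d_z(d_z-1)$. For a uniformly random pair $A_i\subseteq[N_i]$, the set
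\[
E_{i+1}=\{z\in Z:A_i\times\{z\}\subseteq E_i\}
\]
therefore has expected density at least $2/(N_i(N_i-1))\ge2/N_{i+1}$. Fix a pair that attains this bound, and continue. At $i=r$ the set $Z$ is a single point and $E_{r+1}$ is nonempty. Hence $A_1\times\dots\times A_r\subseteq E_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Grid points are unit vectors, and grid points from different blocks are orthogonal. Let $u$ be the sum of all grid points. By symmetry, $\nu=\langle x,u\rangle$ is the same for every grid point $x$, and $0\le\nu\le N$.

Fix a balanced pattern. Let $P$ be the union of its boxes, let $w=\sum_{x\in P}x$, and put $f(x)=\langle x,w\rangle$. If the block of $x$ is empty, then $f(x)=0$. If that block has the box $A_1\times\dots\times A_r$, then $f(x)=\frac L{2r}|\{i:x_i\in A_i\}|$. With $f_*=\frac L2-\frac L{4r}$, we get
\begin{equation}\label{eq:gap}
f(x)=f_*+\frac L{4r}\quad(x\in P),\qquad f(x)\le f_*-\frac L{4r}\quad(x\notin P).
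\end{equation}

Anchors make up exactly half of each cluster. So the centers of mass are
\[
\mu_+=\frac w{2n_+}+\frac\theta2\mathbf e_0,\qquad \mu_-=\frac{u-w}{2n_-}-\frac12\mathbf e_0.
\]
We have $\|w\|^2=n_+L/2$ and $\langle u,w\rangle=n_+\nu$. Hence
\[
\alpha=\Big\|\frac w{2n_+}\Big\|^2=\frac1{8h}\qquad\text{and}\qquad\beta=\Big\|\frac{u-w}{2n_-}\Big\|^2
\]
do not depend on the balanced pattern. Since $\|u-w\|^2\le2hN^2$ and $n_-\ge hN$, we also have $\beta\le1/(2h)$.

Define $\rho$ and $\theta>0$ by
\[
\rho=\frac54+\beta-\frac{\nu-f_*}{n_-},\qquad \frac{\theta^2}4=\rho-1-\alpha+\frac{f_*}{n_+}.
\]
Here $0\le\nu/n_-\le1/h$ and $0\le f_*/n_\pm\le1/(2h)$. So $|\rho-\frac54|\le1/h$ and $|\theta^2-1|\le8/h$. As $h\ge4096$, the number $\theta$ exists and lies in $[0.99,1.01]$. Expanding the squares gives, for every grid point $x$,
\[
\|x-\mu_+\|^2=\rho-\frac{f(x)-f_*}{n_+},\qquad \|x-\mu_-\|^2=\rho+\frac{f(x)-f_*}{n_-}.
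\]

Let $\zeta=L/(8rhN)$. By \eqref{eq:gap} and $n_\pm\le2hN$, every grid point has squared distance at most $\rho-\zeta$ from its own center, and at least $\rho+\zeta$ from the other center. The same holds for the anchors: their two squared distances are at most $0.3$ and at least $2$, while $1<\rho-\zeta<\rho+\zeta<2$. So the clustering is center-based. The choice of $h$ gives $\zeta\ge3\eps$, and therefore
\[
\frac{\rho+\zeta}{\rho-\zeta}>1+\zeta\ge1+3\eps\ge(1+\eps)^2.
\]
This is the margin property.
\end{proof}

\end{document}
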